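\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}

\newcommand{\m}{{\mathcal M}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Ric}{\operatorname{Ric}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Riemannian Gaussian mechanism has no dimension-free calibration on homogeneous manifolds of positive Ricci curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
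Jiang, Chang and Hu (2026) calibrate the Riemannian Gaussian mechanism on homogeneous manifolds of positive curvature by the Euclidean rule $\sigma=\Delta/\mu$, where $\Delta$ is the sensitivity and $\mu$ is the Gaussian differential privacy (GDP) budget. We show that this rule does not extend to positive Ricci curvature, even up to a constant factor. First, in every sufficiently large dimension $d$, we construct a compact homogeneous manifold of positive Ricci curvature on which the rule lets an observer distinguish two inputs at distance $\Delta$ with error probability at most $C\exp(-c\mu^{2/3}d^{1/36})$. The metric differs from a product of round spheres by a relative amount of at most $d^{-1/2}$. Second, for each $\mu\le1$, any noise scale that gives $\mu$-GDP for all queries of sensitivity $\Delta$ on a suitable rescaling of this manifold has expected error at least $cd^{13/24}\Delta/\mu$. Heat diffusion achieves $d^{1/2}\Delta/\mu$. Finally, we prove that nonnegative sectional curvature rules out such examples: under this condition, $\sigma=2\Delta/\mu$ suffices on every homogeneous manifold, and $\sigma=\Delta/\mu$ suffices on every geodesic orbit manifold.
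\end{abstract}

\section{Introduction}

Directions, rotations, orthonormal frames and subspaces are common types of non-Euclidean data. Each takes values in a homogeneous manifold, a space whose isometries can carry any point to any other. When such observations describe individuals, a summary such as the Fr\'echet mean has to be randomized before it is published. The Riemannian Gaussian (RG) mechanism does this by sampling from the density proportional to $\exp\{-\rho^2(\eta,y)/(2\sigma^2)\}$, where $\eta$ is the confidential summary and $\rho$ is the geodesic distance. To use it, one must know which scale $\sigma$ delivers a prescribed level of privacy.

Private estimation on general manifolds was initiated by \citet{reimherr2021}. The RG mechanism is due to \citet{jiang2023}. They showed that a lower Ricci bound makes it $\mu$-GDP for some $\mu$, and they computed the budget numerically under constant curvature. \citet[Theorem~1]{jiang2026} replace this computation by the formula $\sigma=\Delta/\mu$ on homogeneous manifolds of positive curvature, and their private confidence regions on such manifolds rest on that formula. We read their hypothesis as positive \emph{sectional} curvature. It then excludes products of spheres, the rotation groups $SO(k)$ with $k\ge4$, and Grassmannians of rank at least two, all with their usual metrics.

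There is good reason to expect that Ricci curvature is the right hypothesis. The existence theorem of \citet{jiang2023} needs only a Ricci bound. \citet{chang2026} showed that heat diffusion, the other intrinsic analogue of Gaussian noise, meets the Euclidean R\'enyi privacy bound whenever the Ricci curvature is nonnegative. Moreover, homogeneity removes the obvious obstacle for the RG mechanism, because the normalizing constant no longer depends on the confidential centre.

We show that this expectation is false. There are homogeneous manifolds of positive Ricci curvature, in every large dimension $d$, on which the Euclidean scale is too small by a factor of at least $cd^{1/24}$ (Theorem~\ref{thm:main}). With a fixed nominal budget, the output identifies one of two neighbouring inputs with probability tending to one as $d\to\infty$. The bound covers all smaller scales at once, so numerical calibration does not help. For $\mu\le1$, the best calibrated RG mechanism can be polynomially less accurate than heat diffusion (Corollary~\ref{cor:utility}). For small budgets, the loss of privacy also occurs for the sample Fr\'echet mean under the support assumption of \citet{jiang2026} (Corollary~\ref{cor:frechet}).

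The construction perturbs a product of round spheres. One factor is a very small sphere that carries the confidential coordinate. Without the perturbation, noise much larger than this sphere would make the released coordinate almost uniform. We couple the sphere weakly to many other factors. Each coupling allows a path to save a little energy, and the average saving is greatest when the confidential coordinate stays constant along the path. The Ricci curvature that the small sphere loses is controlled by the sum of the squared couplings. The saving is that sum multiplied by a large factor, which we obtain by making a second family of spheres smaller still. As a result, the released coordinate stays near the confidential one.

Sectional curvature behaves differently. If it is nonnegative, twice the Euclidean scale suffices on every homogeneous manifold. The Euclidean scale itself suffices if, in addition, every geodesic is an orbit of a one-parameter group of isometries (Theorem~\ref{thm:sec}). This extends the formula of \citet{jiang2026} to all the spaces listed above. The nearest Euclidean result is the GDP bound of \citet{gopi2022} for strongly log-concave exponential mechanisms. It does not apply here, since a compact manifold carries no strongly log-concave density of full support. We use instead the method of \citet{stein1986}, in the spirit of the comparison inequalities of \citet{nourdin2014}. To our knowledge, no earlier work shows that the Euclidean calibration can fail on a homogeneous manifold of nonnegative Ricci curvature.

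Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} states the results and describes the example, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Settings}

All manifolds are smooth, connected and complete. We write $\rho$ for the distance, $\nu$ for the volume measure, and $\log_\eta$ for the inverse of the exponential map, which is defined outside the $\nu$-null cut locus of $\eta$. The standard normal distribution function and density are $\Phi$ and $\varphi$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

A manifold is a \emph{geodesic orbit manifold} if each geodesic is an orbit of a one-parameter group of isometries \citep{kowalski1991}. Such a manifold is homogeneous. If $G$ is a compact Lie group with a bi-invariant metric and $H$ is a closed subgroup, then $G/H$ is a geodesic orbit manifold of nonnegative sectional curvature \citep[Chapter~7]{besse1987}. Examples are rotation groups, Grassmannians, Stiefel manifolds with the canonical metric, and products of round spheres.

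\subsection{Differential Privacy}

A mechanism is $\mu$-GDP \citep{dong2022} if its output laws $P,P'$ on any two neighbouring data sets are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$. For mutually absolutely continuous laws, this means that
\begin{equation}\label{eq:gdp}
\bigl|\Phi^{-1}\{P(A)\}-\Phi^{-1}\{P'(A)\}\bigr|\le\mu
\quad\text{whenever }0<P(A)<1.
\end{equation}
The sensitivity of an $\m$-valued query $f$ is the supremum of $\rho(f(D),f(D'))$ over neighbouring data sets. The RG mechanism with scale $\sigma$ releases a draw from $P_{f(D),\sigma}$, where
\[
P_{\eta,\sigma}(dy)=\frac1{Z(\eta,\sigma)}\exp\Bigl\{-\frac{\rho^2(\eta,y)}{2\sigma^2}\Bigr\}\,\nu(dy).
\]
On a homogeneous manifold, $Z(\eta,\sigma)$ does not depend on $\eta$.

\begin{definition}
A scale $\sigma$ is \emph{$(\Delta,\mu)$-admissible} on $\m$ if \eqref{eq:gdp} holds for $P_{\eta,\sigma}$ and $P_{\eta',\sigma}$ whenever $\rho(\eta,\eta')\le\Delta$. Equivalently, the RG mechanism with scale $\sigma$ is $\mu$-GDP for every query of sensitivity at most $\Delta$.
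\end{definition}

\subsection{Fr\'echet Mean}

The sample Fr\'echet mean of $X_1,\dots,X_n$ minimizes $\sum_i\rho^2(\cdot,X_i)$. \citet{jiang2026} assume that the data lie in a ball of radius $r<\pi/(4\sqrt\kappa)$, where $\kappa>0$ is an upper bound on the sectional curvature. Their Algorithm~1 applies the RG mechanism to the sample mean with
\begin{equation}\label{eq:alg}
\sigma=\frac{\Delta_\eta}{\mu},\qquad
\Delta_\eta=\frac{2r}{n}\Bigl\{\frac{\tan(2r\sqrt\kappa)}{r\sqrt\kappa}-1\Bigr\}.
\end{equation}
The sensitivity bound $\Delta_\eta$ comes from \citet{reimherr2021}, who also require $2r$ to be less than the injectivity radius. We call $r$ \emph{regular} if it meets both conditions.

\section{Theoretical Results}\label{sec:results}

\subsection{Lower Bounds under Positive Ricci Curvature}

\begin{theorem}[Failure of the Euclidean Calibration]\label{thm:main}
There is an absolute constant $d_0$ such that the following holds for every $d\ge d_0$. There are a compact, simply connected, homogeneous $d$-dimensional manifold $(\m_d,g)$ of positive Ricci curvature, distinct points $\eta_+,\eta_-\in\m_d$ and a Borel set $A$ such that, for all $\sigma>0$,
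\begin{equation}\label{eq:main}
\max\bigl\{P_{\eta_+,\sigma}(A^c),\,P_{\eta_-,\sigma}(A)\bigr\}
\le C\exp\Bigl[-c\Bigl\{\frac{d^{1/24}\rho(\eta_+,\eta_-)}{\sigma}\Bigr\}^{2/3}\Bigr].
\end{equation}
Moreover, $\m_d$ is diffeomorphic to a product of spheres, and $(1-d^{-1/2})g_0\le g\le(1+d^{-1/2})g_0$ for a product $g_0$ of round metrics.
\end{theorem}

Consider a query that takes only the two values $\eta_\pm$, so that $\Delta=\rho(\eta_+,\eta_-)$. With $\sigma=\Delta/\mu$, the test based on $A$ has both error probabilities at most $C\exp(-c\mu^{2/3}d^{1/36})$. Under $\mu$-GDP, one of them would have to be at least $\Phi(-\mu/2)$. For fixed $\mu$ the total variation distance tends to one, so passing to approximate or R\'enyi differential privacy does not restore a dimension-free guarantee.

Since \eqref{eq:main} holds at every scale, it also limits the accuracy of any other calibration.

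\begin{corollary}[Utility Lower Bound]\label{cor:utility}
Let $d\ge d_0$, $\Delta>0$ and $0<\mu\le1$. Rescale $\m_d$ so that $\rho(\eta_+,\eta_-)=\Delta/\mu$. Then every $(\Delta,\mu)$-admissible scale satisfies, for all $\eta\in\m_d$,
\[
\sigma\ge c\,d^{1/24}\frac\Delta\mu,\qquad
\int\rho(\eta,y)\,P_{\eta,\sigma}(dy)\ge c\,d^{13/24}\frac\Delta\mu .
\]
\end{corollary}

This loss is specific to the RG mechanism. On a manifold with $\Ric\ge0$, let $H_\eta$ be the law of standard Brownian motion started at $\eta$ and run for time $\sigma^2$. By the reverse isoperimetric inequality of \citet{bakry2015}, the map $\eta\mapsto\Phi^{-1}\{H_\eta(A)\}$ is $\sigma^{-1}$-Lipschitz. By Laplacian comparison, the mean squared displacement is at most $d\sigma^2$. Thus the heat mechanism of \citet{chang2026} is $\mu$-GDP with expected error at most $d^{1/2}\Delta/\mu$.

\begin{corollary}[Privacy Loss for the Fr\'echet Mean]\label{cor:frechet}
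Fix $d\ge d_0$ and $n\ge2$. For every sufficiently small $\mu>0$, there is a ball in $\m_d$ of regular radius $r$ such that the RG release of the sample Fr\'echet mean with calibration \eqref{eq:alg} is not $(cd^{1/24}\mu)$-GDP on data sets of size $n$ in that ball.
\end{corollary}

\subsection{The Construction}\label{sec:construction}

Identify $S^3$ with the unit quaternions and $\R^3$ with the imaginary quaternions. On
\[
S^2\times(S^2\times S^3\times S^3)^m,\quad\text{with coordinates }\bigl(u,(w_i,p_i,q_i)_{i\le m}\bigr),
\]
define the $\R^3$-valued forms $\alpha_i=Rp_i^{-1}dp_i$ and $\beta_i=Rq_i^{-1}dq_i$. For radii $\varepsilon,\lambda,R>0$ and a coupling $0\le\delta\le1/4$, put
\begin{equation}\label{eq:metric}
g=\varepsilon^2|du|^2+\sum_{i=1}^m\Bigl\{\lambda^2|dw_i|^2+|\alpha_i|^2+|\beta_i|^2-2\delta\ip{\alpha_i}{w_i}\ip{\beta_i}{u}\Bigr\}.
\end{equation}
The choice $\delta=0$ gives a product $g_0$ of round spheres, and $(1-\delta)g_0\le g\le(1+\delta)g_0$. The quadratic form in $(\alpha_i,\beta_i)$ has determinant $1-\delta^2$. Hence the volume measures of $g$ and $g_0$ are proportional.

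\begin{proposition}[Geometry]\label{prop:geometry}
The metric \eqref{eq:metric} is homogeneous. There is an absolute constant $\theta\in(0,1/4]$ such that its Ricci curvature is positive when
\begin{equation}\label{eq:parameters}
\delta=\theta m^{-1/2},\qquad \varepsilon=m^{-1/24},\qquad \lambda=m^{-1/12},\qquad R=m^{1/6}.
\end{equation}
\end{proposition}

We fix this $\theta$. The next result is the main estimate. It allows a range of radii, so that all scales $\sigma\le1$ can be treated by rescaling.

\begin{proposition}[Concentration of the Released Coordinate]\label{prop:concentration}
Let $m$ exceed an absolute constant, and let $\delta=\theta m^{-1/2}$, $\varepsilon>0$, $\lambda\ge m^{-1/12}$ and $R\ge m^{1/6}$. If $\eta$ has first coordinate $u_0$, then
\[
P_{\eta,1}\{\ip{u}{u_0}\le0\}\le C\exp\{-c(\varepsilon^2/\lambda)^{2/3}\}.
\]
\end{proposition}

For the product metric, noise of unit scale leaves $u$ nearly uniform once $\varepsilon\ll1$. For the perturbed metric, $u$ remains in the hemisphere of $u_0$ as long as $\varepsilon\gg\sqrt\lambda$.

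\subsection{Privacy Guarantees under Nonnegative Sectional Curvature}

\begin{theorem}[Dimension-Free Calibration]\label{thm:sec}
Let $\m$ have nonnegative sectional curvature, and let $\Delta,\mu>0$.
\begin{enumerate}
\item[(i)] If $\m$ is homogeneous, every $\sigma\ge2\Delta/\mu$ is $(\Delta,\mu)$-admissible.
\item[(ii)] If $\m$ is a geodesic orbit manifold, every $\sigma\ge\Delta/\mu$ is $(\Delta,\mu)$-admissible.
\end{enumerate}
\end{theorem}

Euclidean space shows that the constant in (ii) is optimal. Part (ii) applies to the metric $g_0$ of Theorem~\ref{thm:main}. A relative change of $d^{-1/2}$ in the metric can therefore turn an exact guarantee into almost complete disclosure, while preserving both homogeneity and positive Ricci curvature.

\section{Concluding remarks}\label{sec:conclusion}

On homogeneous manifolds, nonnegative sectional curvature gives a dimension-free calibration of the RG mechanism, and positive Ricci curvature does not. When only $\Ric\ge0$ is known, heat diffusion keeps the Euclidean guarantee and can be polynomially more accurate.

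Our lower bounds concern guarantees that are uniform over a class of manifolds. The constant $d_0$ is large, and the noise at the critical scale exceeds the smallest curvature radius of $\m_d$. The results do not affect central limit theorems on a fixed manifold, and they do not contradict Theorem~1 of \citet{jiang2026} under positive sectional curvature. We have not optimized the exponent $1/24$. We leave open its best value, and whether the factor $2$ in Theorem~\ref{thm:sec}(i) can be replaced by $1$.

\appendix

\section{Proof of Proposition~\ref{prop:geometry}}

Conjugation by a unit quaternion is an automorphism of $S^3$ that rotates the form $p^{-1}dp$, and every rotation of $\R^3$ arises in this way. The following maps therefore preserve \eqref{eq:metric}:
\begin{itemize}
\item a left translation of any $p_i$ or $q_i$;
\item a rotation of one $w_i$, together with the corresponding conjugation of $p_i$;
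\item a rotation of $u$, together with the corresponding conjugation of all the $q_i$.
\end{itemize}
They generate a transitive group.

In the rest of this proof, the constants do not depend on $\theta$. The projection onto $(u,w_1,\dots,w_m)$ is a Riemannian submersion onto a product $B$ of round two-spheres, and its horizontal distribution is integrable. In the coframe $(\alpha_i,\beta_i)_{i\le m}$, the fibre metric is the block diagonal matrix $\mathsf P$ with blocks
\[
\mathsf P_i=\begin{pmatrix}I_3&-\delta w_iu^\top\\-\delta uw_i^\top&I_3\end{pmatrix}.
\]
Up to sign, the shape operator of a fibre in a horizontal direction $X$ is $\mathsf L_X=\frac12\mathsf P^{-1}\partial_X\mathsf P$. It is traceless because $\det\mathsf P$ is constant. For a submersion with minimal fibres and integrable horizontal distribution, O'Neill's formulas \citep[Proposition~9.36]{besse1987} give, for vertical $U$,
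\begin{align*}
\Ric(X,X)&=\Ric_B(X,X)-\tr(\mathsf L_X^2),\\
\Ric(U,U)&=\Ric_F(U,U)-\tfrac12\,g\bigl(\operatorname{div}_B(\mathsf P^{-1}\nabla\mathsf P)U,U\bigr),\\
|\Ric(X,U)|&=|(\operatorname{div}_F\mathsf L_X)(U)|.
\end{align*}
The subscript $F$ refers to the fibre.

Write $X=(\dot u,\dot w_1,\dots,\dot w_m)$ and $x^2=\Ric_B(X,X)=|\dot u|^2+\sum_i|\dot w_i|^2$. Let $|U|$ be the $g_0$-norm. The blocks of $\mathsf L_X$ satisfy
\begin{equation}\label{eq:shape}
\sum_i\|\mathsf L_{X,i}\|^2\le C\delta^2\sum_i(|\dot u|^2+|\dot w_i|^2)\le C\theta^2x^2,
\end{equation}
so $\Ric(X,X)\ge(1-C\theta^2)x^2$.

The fibre is a Riemannian product of $m$ six-dimensional groups. The Ricci tensor of the $i$th factor is $R^{-2}$ times a smooth function of $\mathsf P_i$, and this function equals $2I_6$ at $I_6$. Hence $\Ric_F(U,U)\ge(2-C\delta)|U|^2/R^2$. The block $\mathsf P_i$ depends only on $(u,w_i)$, so by \eqref{eq:parameters}
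\[
\|\operatorname{div}_B(\mathsf P_i^{-1}\nabla\mathsf P_i)\|\le C\delta(\varepsilon^{-2}+\lambda^{-2})\le C\theta R^{-2}.
\]
Finally, $\mathsf L_X$ is left invariant, and the connection coefficients of each factor in the left-invariant frame are $O(1/R)$. By \eqref{eq:shape} and the Cauchy--Schwarz inequality,
\[
|\Ric(X,U)|\le CR^{-1}\sum_i\|\mathsf L_{X,i}\|\,|U_i|\le C\theta x|U|/R.
\]
Altogether,
\[
\Ric(X+U,X+U)\ge(1-C\theta^2)x^2+(2-C\theta)\frac{|U|^2}{R^2}-C\theta x\frac{|U|}{R}.
\]
This is positive definite for a small absolute constant $\theta$. \qed

\section{Proof of Proposition~\ref{prop:concentration}}

All paths are of class $H^1$ on $[0,1]$, and integrals without limits are over $[0,1]$.

\subsection{Two Estimates for Path Energies}

\begin{lemma}\label{lem:group}
Let $p$ be a path in $S^3$ from $1$ to $e^{a/R}$, where $a\in\R^3$, and let $\alpha=Rp^{-1}p'$. Then
\[
\int|\alpha|^2\ge|a|^2+\Bigl(1-\frac{2|a|}R\Bigr)\int|\alpha-a|^2.
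\]
\end{lemma}

\begin{proof}
The loop $z(t)=p(t)e^{-ta/R}$ starts and ends at $1$. It satisfies $z'=z\zeta/R$, where $\zeta=e^{ta/R}(\alpha-a)e^{-ta/R}$. Thus $\int z\zeta=0$ and $\sup|1-z|\le R^{-1}\int|\zeta|$, which gives
\[
\Bigl|\int\zeta\Bigr|=\Bigl|\int(1-z)\zeta\Bigr|\le\frac1R\int|\alpha-a|^2.
\]
Since $\ip a\zeta=\ip a{\alpha-a}$, we have $\int|\alpha|^2=|a|^2+2\ip a{\int\zeta}+\int|\alpha-a|^2$. The claim follows.
\end{proof}

Next let $\bar w$ be a constant-speed geodesic of length $\omega\in(0,\pi)$ in the unit sphere $S^2$. Let $T=\bar w'/\omega$, let $\mathsf n$ be a unit normal to the plane of $\bar w$, and put
\[
s=1-\omega^2/\pi^2.
\]
The Dirichlet Green functions of $-\partial_t^2$ and $-\partial_t^2-\omega^2$ are symmetric, and for $t\le\tau$ they equal
\[
G_0(t,\tau)=t(1-\tau),\qquad G_\omega(t,\tau)=\frac{\sin(\omega t)\sin\{\omega(1-\tau)\}}{\omega\sin\omega}.
\]
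They satisfy
\begin{equation}\label{eq:green}
G_0\le G_\omega\le2G_0/s.
\end{equation}
The first inequality holds because the operator series $G_\omega=\sum_{j\ge0}\omega^{2j}G_0^{j+1}$ has nonnegative kernels. The second follows from $\sin x\le x$ and $\sin\omega/\omega=\prod_{j\ge1}\{1-\omega^2/(j\pi)^2\}\ge s/2$.

For a function $F:[0,1]\to\R^3$, define
\[
\mathcal V(F)=\sup_w\Bigl\{\int\ip F{w-\bar w}-\frac12\Bigl(\int|w'|^2-\omega^2\Bigr)\Bigr\},
\]
where $w$ ranges over paths in $S^2$ with the same endpoints as $\bar w$. Its quadratic approximation is
\[
\mathcal V_2(F)=\frac12\iint F(t)^\top\bigl\{G_0(t,\tau)T(t)T(\tau)^\top+G_\omega(t,\tau)\mathsf n\mathsf n^\top\bigr\}F(\tau)\,dt\,d\tau.
\]

\begin{lemma}\label{lem:sphere}
If $\sup|F|\le h$, then $\mathcal V(F)$ and $\mathcal V_2(F)$ lie in $[0,h^2/(2s)]$, and $\mathcal V(F)\le2h$. If also $h\le s/4$, then $|\mathcal V(F)-\mathcal V_2(F)|\le Ch^3/s^3$.
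\end{lemma}

\begin{proof}
The bound $\mathcal V(F)\le2h$ holds because $\int|w'|^2\ge\omega^2$. Put $e=w-\bar w$. Since $\bar w''=-\omega^2\bar w$ and $2\ip{\bar w}e=-|e|^2$, integration by parts gives
\[
\int|w'|^2-\omega^2=\mathcal Q(e):=\int(|e'|^2-\omega^2|e|^2).
\]
On $H_0^1([0,1];\R^3)$, let $\|e\|^2=\int|e'|^2$ and $J(e)=\int\ip Fe-\mathcal Q(e)/2$. Then $\mathcal V(F)$ is the supremum of $J$ over $\mathcal S=\{e:|\bar w+e|\equiv1\}$. For $e=xT+z\mathsf n$ we have $\mathcal Q(e)=\int(x'^2+z'^2-\omega^2z^2)$. Hence $\mathcal V_2(F)$ is the supremum of $J$ over $\mathcal T=\{e:\ip{\bar w}e\equiv0\}$.

Wirtinger's inequality gives $s\|e\|^2\le\mathcal Q(e)\le\|e\|^2$, and $\sup|e|\le\|e\|$. Thus $J(e)\le h\|e\|-s\|e\|^2/2\le h^2/(2s)$. Both sets contain $0$, so both suprema are nonnegative and may be restricted to $\|e\|\le2h/s$.

Suppose that $2h/s\le1/2$. Send $e\in\mathcal S$ to $\tilde e=e+|e|^2\bar w/2\in\mathcal T$, and send $e\in\mathcal T$ to $\tilde e=e+\{(1-|e|^2)^{1/2}-1\}\bar w\in\mathcal S$. In both cases $\|\tilde e-e\|\le C\|e\|^2$. Therefore
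\[
|J(\tilde e)-J(e)|\le(h+\|e\|+\|\tilde e\|)\|\tilde e-e\|\le Ch^3/s^3.\qedhere
\]
\end{proof}

\subsection{The Law of the Released Coordinate}

\paragraph{Step 1: reduction to independent blocks.}
After a left translation, we may assume that all quaternion coordinates of $\eta$ equal $1$. Consider one block $y=(w,p,q)$ of the output. Outside a null set, write $p=e^{a/R}$ and $q=e^{b/R}$ with $|a|,|b|<\pi R$. Let $\bar w$ be the shortest geodesic in $S^2$ from the corresponding coordinate of $\eta$ to $w$, with $\omega$ and $s$ as above. Put
\[
N=|a|^2+|b|^2,\qquad \mathcal E_0(y)=(\lambda^2\omega^2+N)/2.
\]
For a path $u$ in $S^2$, let $\mathcal E_u(y)$ be the infimum of
\[
\int\Bigl\{\frac{\lambda^2|w'|^2+|\alpha|^2+|\beta|^2}2-\delta\ip\alpha w\ip\beta u\Bigr\}
\]
over paths in the block from the coordinates of $\eta$ to $y$. Half the squared distance is the least energy of a path, so
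\begin{equation}\label{eq:distance}
\frac12\rho^2\bigl(\eta,(v,y_1,\dots,y_m)\bigr)
=\inf_{u(0)=u_0,\ u(1)=v}\Bigl\{\frac{\varepsilon^2}2\int|u'|^2+\sum_i\mathcal E_u(y_i)\Bigr\}.
\end{equation}

In this proof, $\E$ and $\PP$ refer to independent blocks with density proportional to $e^{-\mathcal E_0}$ with respect to the product volume. Under this law, $a$, $b$ and $\bar w$ are independent. The vectors $a$ and $b$ are isotropic, with radial density proportional to $R^2\sin^2(x/R)e^{-x^2/2}$ on $[0,\pi R]$. In particular, $N$ is stochastically smaller than a $\chi^2_6$ variable. The density of $\omega$ is proportional to $e^{-\lambda^2\omega^2/2}\sin\omega$. Comparison with the case $\lambda=0$ gives
\begin{equation}\label{eq:omega}
\PP(\omega\le\pi/2)\ge1/2,\qquad \PP(s\le x)\le Cx^2.
\end{equation}

\paragraph{Step 2: expansion of one block, uniformly in $u$.}
Let $s_0=\sqrt\delta/\lambda\le m^{-1/6}$ and $\mathcal B=\{|a|\le\log m,\ |b|\le\log m\}$. Define
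\[
F_u(t)=s_0^2\ip b{u(t)}\,a,\qquad
L_u=\delta\int\ip a{\bar w}\ip bu,\qquad
Q_u=\lambda^2\mathcal V_2(F_u)\,\one_{\mathcal B}\one_{\{s\ge s_0\}}.
\]
We claim that there is a random variable $\xi\ge0$, not depending on $u$, such that
\begin{equation}\label{eq:expansion}
|\mathcal E_u-\mathcal E_0+L_u+Q_u|\le\xi\quad\text{for all }u,\qquad \E e^{3\xi}\le1+C/m.
\end{equation}

Taking $\alpha\equiv a$ and $\beta\equiv b$, and optimizing over $w$, gives the energy $\mathcal E_0-L_u-\lambda^2\mathcal V(F_u)$. We first bound what other choices of $\alpha$ and $\beta$ can save. On $\mathcal B$ we have $|a|,|b|\le R/4$. By Lemma~\ref{lem:group}, another choice raises the uncoupled energy by at least $\frac14\int(|\alpha-a|^2+|\beta-b|^2)$. It changes the coupling term by at most
\[
\delta\int\bigl(|b||\alpha-a|+|a||\beta-b|+|\alpha-a||\beta-b|\bigr).
\]
Since $\delta\le1/4$, completing squares shows that the net saving is at most $2\delta^2N$. Off $\mathcal B$ the saving is at most $\delta N$. Indeed, the part of the energy involving $\alpha$ and $\beta$ is always at least $(1-\delta)N/2$, and it is at most $(1+\delta)N/2$ for the constant choice.

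Now apply Lemma~\ref{lem:sphere} with $h=s_0^2|a||b|$. It gives $0\le\lambda^2\mathcal V(F_u)\le\delta N$. On $\mathcal B\cap\{s\ge s_0\}$, for large $m$, we have $h\le s_0^2\log^2m\le s/4$ and $0\le Q_u\le\delta s_0\log^4m\le1$. The first part of \eqref{eq:expansion} therefore holds with
\[
\xi=2\delta^2N+2\delta N\one_{\mathcal B^c}
+\min\Bigl\{1+\delta N,\ C\lambda^2\Bigl(\frac{h^3}{s^3}\one_{\{s\ge s_0\}}+\frac{h^2}{s}\one_{\{s<s_0\}}\Bigr)\Bigr\}.
\]
By \eqref{eq:omega}, $\E[s^{-3};s\ge s_0]\le C/s_0$ and $\E[s^{-1};s<s_0]\le Cs_0$. Given $(a,b)$, the last term of $\xi$ thus has expectation at most $C\lambda^2s_0^5(1+N^3)$. The hypothesis on $\lambda$ gives
\[
\lambda^2s_0^5=\delta^{5/2}\lambda^{-3}\le m^{-5/4}m^{1/4}=m^{-1}.
\]
Also $\xi\le1+4\delta N$, so $e^{3\xi}-1\le C\xi e^{N/4}$ for large $m$. The $\chi^2_6$ bound gives $\E[(1+N^3)e^{N/4}]\le C$ and $\E[Ne^{N/4};\mathcal B^c]\le C/m$. This proves \eqref{eq:expansion}.

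\paragraph{Step 3: summing the blocks.}
For every path $u$,
\[
\Bigl|\sum_iL_u(y_i)\Bigr|\le\Xi_1:=\int\Bigl|\delta\sum_i\ip{a_i}{\bar w_i(t)}b_i\Bigr|\,dt.
\]
For fixed $t$, the vectors $\ip{a_i}{\bar w_i(t)}b_i$ are independent and centred, with norms at most $N_i/2$. Each coordinate $Y$ of such a vector satisfies $\E e^{\pm9\delta Y}\le e^{C\delta^2}$. Since $m\delta^2\le1$, independence and Jensen's inequality in $t$ give $\E e^{3\Xi_1}\le C$.

Next, $Q_u=\iint u(t)^\top M(t,\tau)u(\tau)\,dt\,d\tau$ for a random $3\times3$ matrix kernel $M$ that does not depend on $u$. By \eqref{eq:green}, $\|M(t,\tau)\|\le C\delta s_0\log^4m\le Cm^{-1/2}$. For every path $u$,
\[
\Bigl|\sum_i\{Q_u(y_i)-\E Q_u\}\Bigr|\le\Xi_2:=\iint\Bigl\|\sum_i(M_i-\E M_i)(t,\tau)\Bigr\|\,dt\,d\tau.
\]
Hoeffding's inequality for each entry, followed by Jensen's inequality in $(t,\tau)$, gives $\E e^{3\Xi_2}\le C$.

Put $\Xi=\Xi_1+\Xi_2+\sum_i\xi_i$. By \eqref{eq:expansion} and H\"older's inequality, $\E e^\Xi\le C$, and hence $\E e^{-\Xi}\ge1/C$. Simultaneously for all paths $u$,
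\begin{equation}\label{eq:uniform}
\Bigl|\sum_i\mathcal E_u(y_i)-\sum_i\mathcal E_0(y_i)+m\E Q_u\Bigr|\le\Xi.
\end{equation}

\paragraph{Step 4: the mean saving is greatest for constant paths.}
Let $v_0=\frac13\E[|a|^2;|a|\le\log m]$, so that $c\le v_0\le1$. By isotropy and independence,
\[
m\E Q_u=\frac{\theta^2v_0^2}{2\lambda^2}\iint K(t,\tau)\ip{u(t)}{u(\tau)}\,dt\,d\tau,
\]
where
\[
K(t,\tau)=\E\bigl[G_\omega(t,\tau)+G_0(t,\tau)\cos\{\omega(t-\tau)\};\ s\ge s_0\bigr].
\]
By \eqref{eq:green}, the expression being averaged lies in $[0,3G_0/s]$. It is at least $G_0$ when $\omega\le\pi/2$, and in that case $s\ge3/4>s_0$. Hence \eqref{eq:omega} gives
\begin{equation}\label{eq:kernel}
G_0/2\le K\le CG_0.
\end{equation}
Now substitute $\ip{u(t)}{u(\tau)}=1-|u(t)-u(\tau)|^2/2$, and define
\[
\Psi(v)=\inf_{u(0)=u_0,\ u(1)=v}\Bigl\{\frac{\varepsilon^2}2\int|u'|^2+\frac{\theta^2v_0^2}{4\lambda^2}\iint K(t,\tau)|u(t)-u(\tau)|^2\,dt\,d\tau\Bigr\}.
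\]
By \eqref{eq:distance} and \eqref{eq:uniform}, half the squared distance is within $\Xi$ of $\sum_i\mathcal E_0(y_i)+\Psi(v)$ plus a term that depends on neither $v$ nor the $y_i$. Recall that $\nu$ is proportional to the product volume. Integrating out the blocks shows that, under $P_{\eta,1}$, the first coordinate has a density proportional to a function $f$ with
\begin{equation}\label{eq:density}
C^{-1}e^{-\Psi(v)}\le f(v)\le Ce^{-\Psi(v)}.
\end{equation}

\paragraph{Step 5: the size of $\Psi$.}
Let $\ell=\min\{1/4,(\varepsilon\lambda)^{2/3}\}$ and $\Gamma=\varepsilon^2/\ell$, so that $\Gamma\ge(\varepsilon^2/\lambda)^{2/3}$. We show that
\begin{equation}\label{eq:psi}
c\Gamma|v-u_0|^2\le\Psi(v)\le C\Gamma|v-u_0|^2.
\end{equation}

For the upper bound, move along a shortest arc during $[0,\ell]$ and then stay at $v$. Only pairs with $\min(t,\tau)\le\ell$ contribute to the double integral, and for these $G_0\le\ell$. By \eqref{eq:kernel}, the cost is at most $C(\varepsilon^2/\ell+\ell^2/\lambda^2)|v-u_0|^2$. This suffices because $\ell^3\le\varepsilon^2\lambda^2$.

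If $\ell=1/4$, the lower bound follows from $\int|u'|^2\ge|v-u_0|^2$. Otherwise $\ell^3=\varepsilon^2\lambda^2$. Let $k(t)=t(1-t)$ and $\bar u=\int ku/\int k$. Since $G_0(t,\tau)\ge k(t)k(\tau)$,
\[
\iint G_0(t,\tau)|u(t)-u(\tau)|^2\,dt\,d\tau\ge\frac13\int k|u-\bar u|^2.
\]
For $t\in[\ell/2,\ell]$ we have $k(t)\ge\ell/4$ and $|u(0)-\bar u|^2\le2\ell\int|u'|^2+2|u(t)-\bar u|^2$. Averaging over these $t$ and multiplying by $\Gamma$ gives
\[
\Gamma|u(0)-\bar u|^2\le2\varepsilon^2\int|u'|^2+\frac{16}{\lambda^2}\int k|u-\bar u|^2.
\]
The same bound holds for $u(1)$. With \eqref{eq:kernel}, this proves \eqref{eq:psi}.

By \eqref{eq:density} and \eqref{eq:psi}, the integral of $f$ over $S^2$ is at least $c/(1+\Gamma)$. Its integral over $\{\ip v{u_0}\le0\}$ is at most $Ce^{-c\Gamma}$. After adjusting the constants, the ratio is at most $Ce^{-c\Gamma}$. \qed

\section{Proofs of Theorem~\ref{thm:main} and Its Corollaries}

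\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $d=8m+2+j$ with $2\le j\le9$. Let $\m_d$ be the Riemannian product of the unit sphere $S^j$ and the manifold \eqref{eq:metric} with parameters \eqref{eq:parameters}. It is compact and simply connected. By Proposition~\ref{prop:geometry}, it is homogeneous and has positive Ricci curvature. For large $m$ we have $d\le9m$, so $\delta\le d^{-1/2}$. The RG law on a Riemannian product is the product of the RG laws, so the factor $S^j$ can be ignored.

Let $\eta_\pm$ have first coordinates $\pm u_0$ and agree in all the other coordinates. Put $A=\{\ip u{u_0}>0\}$. The projection onto the first sphere does not increase lengths, so $\rho(\eta_+,\eta_-)=\pi\varepsilon$. Thus $d^{1/24}\rho(\eta_+,\eta_-)$ lies between two absolute constants, and it suffices to prove
\begin{equation}\label{eq:native}
\max\{P_{\eta_+,\sigma}(A^c),P_{\eta_-,\sigma}(A)\}\le C\exp(-c\sigma^{-2/3}).
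\end{equation}
For $\sigma>1$ this holds once $C$ is large enough. For $\sigma\le1$, the law $P_{\eta,\sigma}$ is the RG law of unit scale for the metric $g/\sigma^2$. That metric has the form \eqref{eq:metric}, with the same $\delta$ and with radii $\varepsilon/\sigma$, $\lambda/\sigma$ and $R/\sigma$. Since $(\varepsilon/\sigma)^2/(\lambda/\sigma)=1/\sigma$, Proposition~\ref{prop:concentration} gives \eqref{eq:native}.
\end{proof}

For the corollaries we keep the normalization \eqref{eq:parameters}. By \eqref{eq:native}, there is an absolute constant $\sigma_1>0$ such that
\begin{equation}\label{eq:gap}
\Phi^{-1}\{P_{\eta_+,\sigma}(A)\}-\Phi^{-1}\{P_{\eta_-,\sigma}(A)\}>2\quad\text{for all }\sigma\le\sigma_1.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:utility}]
By scale invariance, we may take $\Delta/\mu=\pi\varepsilon$. Divide a shortest geodesic from $\eta_-$ to $\eta_+$ into $\lceil1/\mu\rceil$ pieces of length at most $\Delta$. If $\sigma$ is admissible, the left side of \eqref{eq:gap} is at most $\mu\lceil1/\mu\rceil\le2$. Hence $\sigma>\sigma_1\ge cd^{1/24}\Delta/\mu$.

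The laws of $\rho(\eta,y)$ under $P_{\eta,\sigma}$ have a monotone likelihood ratio in $\sigma$, so the expected error is nondecreasing in $\sigma$. It remains to show that it is at least $c\sqrt m$ at $\sigma_1$. We use the coordinates $a_i,b_i$ of Step~1, and normalize the volume of the remaining factors to one. The set on which all $|a_i|,|b_i|\le1$ has product volume at least $c^m$, and on it $\rho^2\le Cm$. Its unnormalized RG mass is therefore at least $e^{-Cm}$. The set $\{\sum_iN_i\le c_1m\}$ has volume at most that of a ball of radius $\sqrt{c_1m}$ in $\R^{6m}$, which is at most $(Cc_1)^{3m}$. For a small absolute constant $c_1$, this set has RG probability at most $1/2$. Outside it, $\rho^2\ge(1-\delta)c_1m$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:frechet}]
The quantity $\Delta_\eta$ is continuous in $r$, and $\Delta_\eta\sim2r/n$ as $r\to0$. For small $\mu$ we can therefore choose a regular $r\le\varepsilon$ with $\Delta_\eta=\sigma_1\mu$ and $\Delta_\eta\le4r/n$. Then \eqref{eq:alg} prescribes the scale $\sigma_1$.

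Divide a shortest geodesic from $\eta_-$ to $\eta_+$ into at most $2\pi\varepsilon n/r$ pieces of equal length $t\le r/n$. By \eqref{eq:gap}, the function $\Phi^{-1}\{P_{\cdot,\sigma_1}(A)\}$ increases across one of the pieces by more than
\[
\frac r{\pi\varepsilon n}\ge\frac{\sigma_1\mu}{4\pi\varepsilon}\ge cd^{1/24}\mu.
\]
Write this piece as $\gamma([0,t])$ for a complete unit-speed geodesic $\gamma$, and put $o=\gamma(0)$. The data sets $(o,o,\dots,o)$ and $(\gamma(nt),o,\dots,o)$ are neighbours in the closed ball of radius $r$ about $o$. Their Fr\'echet means are $o$ and $\gamma(t)$, by the triangle inequality and the uniqueness of the shortest geodesic from $o$ to $\gamma(nt)$. Thus \eqref{eq:gdp} fails with budget $cd^{1/24}\mu$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sec}}

Rescale the metric so that $\sigma=1$. Let $\gamma$ be a complete unit-speed geodesic, and put
\[
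U_t(y)=\tfrac12\rho^2(\gamma(t),y),\qquad S_t(y)=\ip{\log_{\gamma(t)}y}{\gamma'(t)},\qquad S=S_0.
\]
Here $\E$ denotes expectation under $P_{\gamma(0),1}$. The normalizing constant $Z$ does not depend on the centre, and balls have at most polynomial volume growth. Dominated convergence therefore gives
\[
\frac d{dt}\Big|_{t=0}P_{\gamma(t),1}(A)=\E[S\one_A].
\]
Suppose that, for every $\gamma$ and every $A$ with $p=P_{\gamma(0),1}(A)\in(0,1)$,
\begin{equation}\label{eq:score}
|\E[S\one_A]|\le K_0\,\varphi(z),\qquad z=\Phi^{-1}(1-p).
\end{equation}
Then $\eta\mapsto\Phi^{-1}\{P_{\eta,1}(A)\}$ is $K_0$-Lipschitz. So it suffices to prove \eqref{eq:score} with $K_0=2$ in case (i) and with $K_0=1$ in case (ii).

Toponogov's hinge comparison \citep[Theorem~2.2]{cheeger1975} gives, for every real $t$ and almost every $y$,
\begin{equation}\label{eq:hinge}
U_t\le U_0-tS+t^2/2.
\end{equation}
Since $\int e^{-U_t}d\nu=Z$ for all $t$, it follows that $\E e^{tS}\le e^{t^2/2}$. In particular, $\E S=0$ and $\E S^2\le1$.

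\paragraph{Part (i).}
Passing to the complement if necessary, assume that $p\le1/2$. Write $\E[S\mid\one_A]=b(\one_A-p)$, where $b=\E[S\one_A]/\{p(1-p)\}$. We may assume that $b\ne0$. By Jensen's inequality, $\E e^{tb(\one_A-p)}\le e^{t^2/2}$. Put $l=\log\{(1-p)/p\}$. For $p<1/2$, take $t=2l/b$, which is the extremal point in the Bernoulli inequality of \citet{kearns1998}. The left side then equals $e^{l(1-2p)}$, so
\[
b^2\le\frac{2l}{1-2p}=2l\coth(l/2)\le2l+4.
\]
For $p=1/2$, the bound $b^2\le4$ follows from $\E S^2\le1$.

Let $x=\varphi(z)/\{p(1-p)\}$. Mills' inequality gives $x\ge z$. Comparing the Gaussian measures of the square $[-z,z]^2$ and its inscribed disc gives $4p(1-p)\le e^{-z^2/2}$, so $x^2\ge8/\pi$. Also $2l\le2\log\{x/\varphi(z)\}=z^2+\log(2\pi x^2)$. Hence
\[
b^2\le x^2+4+\log(2\pi x^2)\le4x^2.
\]
The last inequality holds at $x^2=8/\pi$, because $4+\log16<24/\pi$, and it persists for larger $x$. This is \eqref{eq:score} with $K_0=2$.

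\paragraph{Part (ii).}
Hinge comparison at $\gamma(t)$ gives $U_0\le U_t+tS_t+t^2/2$. Adding this to \eqref{eq:hinge} shows that $S_t\ge S-t$ almost everywhere, for $t>0$. Since $\gamma$ is an orbit, some isometry carries $(\gamma(0),\gamma'(0))$ to $(\gamma(t),\gamma'(t))$. Let $f\ge0$ be bounded, nondecreasing and $C^1$, with bounded derivative. Then
\[
\E f(S)=\frac1Z\int_\m f(S_t)e^{-U_t}\,d\nu\ge\E\bigl[f(S-t)e^{tS-t^2/2}\bigr].
\]
The two sides agree at $t=0$. Taking the right derivative there gives
\begin{equation}\label{eq:stein}
\E[Sf(S)-f'(S)]\le0.
\end{equation}
Since $\E S=0$, the condition $f\ge0$ can be dropped.

Let $W$ be standard normal, and let $\psi$ be smooth and convex with $\psi'$ and $\psi''$ bounded. The Stein equation $xf(x)-f'(x)=\psi(x)-\E\psi(W)$ has the solution
\[
f(x)=\int_0^\infty e^{-\tau}\,\E\psi'\bigl(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,W\bigr)\,d\tau.
\]
This function is bounded and nondecreasing, and its derivative is bounded. Thus \eqref{eq:stein} gives $\E\psi(S)\le\E\psi(W)$. By uniform approximation, the same holds for $\psi(x)=(x-z)_+$. Consequently,
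\[
\E[S\one_A]\le pz+\E(S-z)_+\le pz+\E(W-z)_+=\varphi(z).
\]
Reversing $\gamma$ gives the same bound for $-S$. This is \eqref{eq:score} with $K_0=1$. \qed

\end{document}
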